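# Forgetting in quadratic neural networks: SGD dynamics and optimal caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-layer quadratic network of width $m=o(d)$, trained on Gaussian inputs in $\mathbb R^d$, when the second-layer coefficients of the teacher change during training. For a fixed teacher, online SGD with a small step size $\eta$ is known to have the same high-dimensional limit as population gradient flow. We show that this fails for a changing teacher, however small a power of $d$ the step size is. The subspace found by gradient flow does not depend on the order of the data. SGD is instead governed by an *offline caching problem* with $m$ slots, in which a stored feature earns its current coefficient and loading a feature during training costs $\log(1/(\eta m))$. This problem determines the signal captured by the student, the exponents of its alignments, and its risk curve, for both Stiefel SGD and plain SGD. In particular, on a sequence of long orthogonal tasks, the risk has a plateau exactly at the faults of Belady's clairvoyant paging algorithm. The proof follows the minors of the weight matrix and shows that gradient noise maintains them at a level set by the step size.

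## 1 Introduction

We consider learning from a quadratic teacher whose coefficients depend on the training time $t$:

$$y=\frac1{\sqrt m}\sum_{j=1}^d\lambda_j(t)\big(\langle\theta_j,x\rangle^2-1\big)+\epsilon,\qquad x\sim\mathcal N(0,\mathrm{Id}_d).\tag{1.1}$$

The features $\theta_j$ are orthonormal, $\lambda_j(t)\ge0$ is piecewise constant, and $m$ is the width of the student. Three familiar situations are special cases.

- *A fixed teacher.* Ben Arous, Erdogdu, Vural and Wu [BEVW25] treat power-law coefficients. They prove that, among the strongest $m$ features, feature $j$ emerges at time $1/\lambda_j$ in suitable units. Gradient flow and online SGD have the same limit.
- *Pretraining followed by adaptation.* The coefficients change once.
- *A sequence of tasks.* Groups of features are switched on in turn, and a group may return later.

**Emergence and the order of the data.** In the additive picture of scaling laws [MLGT23, BEVW25, RNWL25], a skill is acquired once it has accumulated enough signal. Training pipelines often change their data mixture, and the obvious extension of this picture replaces $t\lambda_j$ by $\int_0^t\lambda_j$. Only the total exposure to each skill would then matter.

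> ***Q1:** When the coefficients change, are the learned features determined by total exposure, and does SGD still follow gradient flow?*

**Capacity and forgetting.** A student of width $m$ can span only $m$ features, so a full network must give something up to learn a new task. When an old task returns, the network may recover it at once, or it may face another long plateau.

> ***Q2:** Which returning tasks have to be learned again from a plateau?*

### 1.1 Our Contributions

1. In Section 3 we note that total exposure does determine the alignments under gradient flow.
2. In Section 4 we identify the limit of online SGD (Theorem 2). It is given by an offline caching problem, and both parts of Q1 have a negative answer. The theorem covers every width $1\le m=o(d)$ and needs no eigengap. It applies to the Stiefel updates of [BEVW25] and also to plain SGD, with no retraction or fine-tuning.
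3. We answer Q2 for long orthogonal tasks (Corollary 1). A task meets a plateau if and only if it is a fault for the optimal *offline* cache of the same capacity. We also compute exactly how pretraining delays adaptation (Corollary 2).

| | Gradient flow | Online SGD |
|---|---|---|
| Cost of loading a feature at time $0$ | $\log(d/m)$ | $\log(d/m)$ |
| Cost of loading it later | $\infty$ | $\log(1/(\eta m))$ |
| Learned subspace depends on data order | no | yes |
| Result | Theorem 1 | Theorem 2 |

The analysis has two main difficulties.

- *The noise is not a perturbation.* The alignments that decide future plateaus are created by the noise. They can exceed their gradient flow values by a power of $d$, so comparison with the population Riccati equation cannot find them.
- *The noise can cancel.* The minors of the weight matrix are signed, and we need lower bounds on them that are sharp in the exponent, uniformly in the width.

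### 1.2 Additional Related Works

**Quadratic networks.** The closest work is [BEVW25], from which we take the model, the Stiefel algorithm and the notion of alignment. The population flow has a classical closed form [YHM94, MBB24]. Empirical risk minimizers and empirical gradient flow are studied in [D+25, G+26, MBB26]. These works keep the teacher fixed.

**Continual learning.** Teacher-student analyses such as [LGS21, M+26] describe two tasks at fixed width. Springer et al. [S+25] show that long pretraining can harm adaptation, through a different mechanism (sensitivity to weight changes). Huang et al. [H+26] study orthogonal tasks that compete for a narrow encoder. They characterize its minimizers and their stability, and observe an update-and-forget cycle when a rare task is injected periodically. We know of no earlier exact limit for SGD under such switching, and no earlier link between its plateaus and optimal paging.

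**Tracking and switching costs.** Tracking guarantees for Oja's algorithm under drift appear in [BJSY22, L+26]. Measuring cumulative reward by the growth of a norm or determinant is a known device in online PCA; see, e.g., [PCA26]. Our limit is a *work function* in the sense of online algorithms [BLS92, KP95]. The noise plays the role of the explicit mixing step of Fixed Share [HW98], whose relation to switching costs is studied in [BB00]. Small noise is also known to set logarithmic residence times near saddles [SH90, Bak11] and to give piecewise linear exponents in mutation-selection models [DM11].

## 2 Background and Problem Setting

### 2.1 Student-teacher Setting

**Teacher network.** Fix times $0=t_0<\dots<t_K$. In phase $k$, that is for $t\in(t_{k-1},t_k]$, the teacher has a deterministic coefficient vector $\lambda^k\in[0,\infty)^d$, which may depend on $d$. Write $\Lambda(t)=\sum_j\lambda_j(t)\theta_j\theta_j^\top$ and $\lambda(S)=\sum_{j\in S}\lambda_j$. The label noise is independent and has a fixed centered sub-Gaussian law with variance $\sigma^2>0$. We assume that, for fixed $B$ and $q>2$,

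$$m=o(d),\qquad \sum_j\big((\lambda^k_j)^2+(\lambda^k_j)^q\big)\le Bm\quad\text{for all }k.\tag{2.1}$$

After normalization, this includes both power-law regimes of [BEVW25]: exponent $\alpha<1/2$ with $m$ proportional to the teacher width, and $\alpha>1/2$ with $m$ fixed.

**Student network.** For $W\in\mathbb R^{d\times m}$, the prediction is $\hat y=m^{-1/2}(|W^\top x|^2-\|W\|_F^2)$. The entries of $W_0$ are independent $\mathcal N(0,1/d)$.

### 2.2 Training Objective

The loss is $e^2/16$, where $e=y-\hat y$. Put

$$\ell=\log(d/m),\qquad \gamma=\eta/m,\qquad h=\eta/(4\sqrt m).$$

Each step uses one fresh sample. We consider two algorithms:

$$\begin{aligned}\text{plain SGD:}&\quad W\leftarrow W+he\,(xx^\top-\mathrm{Id})W,\\ \text{Stiefel SGD:}&\quad W\leftarrow \operatorname{orth}\big(W+he\,(\mathrm{Id}-WW^\top)xx^\top W\big).\end{aligned}$$

Here $\operatorname{orth}(W)=W(W^\top W)^{-1/2}$, and Stiefel SGD starts from $\operatorname{orth}(W_0)$. Time $t$ means step $n(t)=\lfloor t\ell/\gamma\rfloor$. Phase $k$ consists of the steps $n(t_{k-1})\le n<n(t_k)$. We assume

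$$\eta d\ell\to0,\qquad \frac{\log(1/(\eta m))}{\ell}\to\kappa<\infty.\tag{2.2}$$

Necessarily $\kappa\ge1$. The step sizes of [BEVW25] satisfy (2.2).

**Alignment and risk.** Let $P(t)$ be the projection onto the column space of $W$. Define
$$\mathcal A(t,\theta_j)=\theta_j^\top P(t)\theta_j,\qquad P_S=(\theta_i^\top P\theta_j)_{i,j\in S}.$$
The *captured signal* is $\bar\lambda(t)=\sum_j\lambda_j(t)\mathcal A(t,\theta_j)$.

For plain SGD, the excess risk is $\mathcal R(t)=m^{-1}\|\Lambda(t)-WW^\top\|_F^2$. For Stiefel SGD we evaluate it at the best $W\Omega$ with $\Omega\in\mathbb R^{m\times m}$, which is the population version of the fine-tuning step of [BEVW25].

### 2.3 The Caching Problem

For $t$ in phase $k$, a *plan* is a sequence of sets $S_1,\dots,S_k\subseteq[d]$, each of size at most $m$. Its value is

$$\operatorname{val}_t=\sum_{i\le k}(t_i\wedge t-t_{i-1})\,\lambda^i(S_i)-|S_1|-\kappa\sum_{i=2}^k|S_i\setminus S_{i-1}|.$$

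Loading a feature thus costs $1$ at the start and $\kappa$ later, while eviction is free. Define

$$V(t)=\max_{\text{plans}}\operatorname{val}_t,\qquad F_t(S)=\max_{\text{plans}}\big(\operatorname{val}_t-\kappa|S\setminus S_k|\big).$$

We call $t\in(t_{k-1},t_k)$ *regular with active set* $S^*=S^*_d$, where $|S^*|\le m$, if every sequence of plans with $\operatorname{val}_t\ge V(t)-o(m)$ satisfies $\lambda^k(S_k\triangle S^*)=o(m)$. This excludes ties between features that currently carry signal. Ties between inactive features are allowed.

## 3 Continuous Dynamics: Population Gradient Flow

In our time units, gradient flow is $\dot W=\frac\ell2(\Lambda(t)-WW^\top)W$. Let $\phi_t=\int_0^t\lambda(s)\,ds$ be the vector of total exposures.

**Theorem 1.** *Assume (2.1). Under gradient flow, $P(t)$ depends only on $W_0$ and $\phi_t$. Moreover,*
$$\int_0^t\bar\lambda(s)\,ds=\max_{|S|\le m}\big(\phi_t(S)-|S|\big)+o_{\mathbb P}(m).$$
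*If $t$ is regular with active set $S^*$ for the problem restricted to constant plans, then*
$$\sum_j\lambda_j(t)\,\big|\mathcal A(t,\theta_j)-\mathbf 1\{j\in S^*\}\big|=o_{\mathbb P}(m).\tag{3.1}$$

Gradient flow is therefore the case $\kappa=\infty$. It keeps the most exposed features, up to $m$ of them, among those whose exposure exceeds $1$.

## 4 Discrete Dynamics: Online Stochastic Gradient Descent

**Theorem 2.** *Assume (2.1) and (2.2), and run plain or Stiefel SGD. The following hold as $d\to\infty$, for every $t\in(0,t_K]$.*

1. ***Captured signal.*** $\displaystyle\int_0^t\bar\lambda(s)\,ds=V(t)+o_{\mathbb P}(m)$.
2. ***Memory.*** *For every deterministic $S=S_d$ with $|S|\le m$,*
$$\frac1\ell\log\det\big(\eta m\,\mathrm{Id}+P_S(t)\big)=F_t(S)-V(t)+o_{\mathbb P}(m).$$
3. ***Alignment and risk curve.*** *If $t$ is regular with active set $S^*$, then (3.1) holds and*
$$\mathcal R(t)=\frac1m\sum_{j\notin S^*}\lambda_j(t)^2+o_{\mathbb P}(1).$$

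**Remark 1.**

- For $K=1$ the cost $\kappa$ plays no role in $V$, and we recover the emergence times $1/\lambda_j$ of [BEVW25]. This explains why SGD and gradient flow agree for a fixed teacher.
- Item 2 describes what is left of forgotten features. For fixed $m$ it gives $\eta+\mathcal A(t,\theta_j)=d^{-(V(t)-F_t(\{j\}))+o_{\mathbb P}(1)}$. The exponent is the value that an optimal cache must give up to hold $j$ at time $t$.

**Sequences of tasks.** Let $E_1,\dots,E_N$ be disjoint sets of $r$ features, and let $m=Mr$, with $N$ and $M$ fixed. Phase $k$ requests a task $\rho_k$. The features of $E_{\rho_k}$ then have coefficients $\mu_i=(r/i)^\alpha$ for $i\le r$, and all other coefficients vanish. We take either $r$ fixed and $\alpha\ge0$, or $r\to\infty$ and $\alpha\in[0,1/2)$.

Belady's algorithm MIN serves $\rho_1,\dots,\rho_K$ with an initially empty cache of $M$ tasks. A request is a *hit* if the task is in the cache. Otherwise it is a *fault* and the task is loaded. If the cache is full, MIN evicts the task whose next request is farthest in the future. Set

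$$\Delta_k=\begin{cases}0&\text{if request }k\text{ is a hit},\\ 1&\text{if it is a fault and the cache is not full},\\ \kappa&\text{if it is a fault and the cache is full}.\end{cases}$$

**Corollary 1 (plateaus are Belady's faults).** *Suppose every phase is longer than $2\kappa$. For all but finitely many $s\in(0,t_k-t_{k-1})$,*
$$\mathcal R(t_{k-1}+s)=\frac1m\sum_{i\le r}\mu_i^2\,\mathbf 1\{s\mu_i<\Delta_k\}+o_{\mathbb P}(1).$$

At a fault, the network repeats the whole learning curve of the task. At a hit, it recovers the task in vanishing time.

**Remark 2.** Suppose $N>M$ tasks are presented cyclically. A cache that evicts the least recently used task faults every time. After the first $M$ requests, MIN alternates $N-M$ faults with $M-1$ hits, and the plateaus of SGD follow this pattern.

No online paging rule with $M\ge2$ matches MIN on all sequences [ST85]. SGD can do so because a subspace can overlap more tasks than it contains. Take $r=1$, $M=2$ and the requests $1,2,3$. By item 2, both $\theta_1$ and $\theta_2$ end with alignment $d^{-o_{\mathbb P}(1)}$. Whichever is requested next is recovered without a plateau.

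**Pretraining and adaptation.** Now take two disjoint tasks of size $r\ge m$, each with coefficients $\mu_i=(m/i)^\alpha$. Assume either that $m$ is fixed and $\alpha>1/2$, or that $m\to\infty$, $r=O(m)$ and $\alpha\in(0,1/2)$. Train on the first task until time $T$, and then on the second.

**Corollary 2.** *For $i\le m$, feature $i$ of the second task emerges at time $T+s_i$, where*
$$s_i=\frac{\min\{\kappa,\ \max(1,T\mu_{m+1-i})\}}{\mu_i}.$$
*That is, for all but finitely many $s\in(0,t_2-T)$, the time $T+s$ is regular with active set $\{i\le m:s_i<s\}$. The same holds for gradient flow with $\kappa=\infty$.*

For $m\to\infty$ and $T\ge\kappa$, the number of new features learned by time $T+s$, divided by $m$, tends to

$$\frac1{1+(T/s)^{1/\alpha}}\quad\text{for gradient flow},\qquad \min\{1,(s/\kappa)^{1/\alpha}\}\quad\text{for SGD}.$$

Under gradient flow, the adaptation time is proportional to the pretraining time. Under SGD it saturates, at a level set by the step size. The two curves differ for every finite $\kappa$.

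## 5 Overview of Proof Techniques

By rotation invariance, we take $(\theta_j)$ to be the standard basis. Let $U$ be an orthonormal basis of the column space of $W$. For an $m$-subset $I\subseteq[d]$, let $p_I=\det U_I$ be the minor with rows $I$.

The numbers $\pi(I)=p_I^2$ form a probability measure, and $\pi(J\subseteq I)=\det P_J$ for every $J$ [Lyo03]. We view $I$ as a random cache. In particular, $\mathcal A(t,\theta_j)=\pi(j\in I)$ and $\bar\lambda=\mathbb E_\pi\lambda(I)$.

In conditional mean, a step of SGD grows $p_I^2$ at rate $\gamma(\lambda(I)-\bar\lambda)$. It also feeds $p_I^2$, at a rate of order $\gamma\eta$, from the sets that differ from $I$ by one swap. To measure how close the random cache is to containing $S$, define for $\delta\in(0,1)$

$$Z_S=\sum_I\delta^{|S\setminus I|}p_I^2=\det\big(\delta\,\mathrm{Id}+(1-\delta)P_S\big).\tag{5.1}$$

The identity follows by expanding $\prod_{j\in S}(\delta+(1-\delta)\mathbf 1\{j\in I\})$. Also set $\Gamma(t)=\frac\gamma\ell\sum_{n<n(t)}\bar\lambda_n$, which equals $\int_0^t\bar\lambda+o(m)$.

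The next two propositions concern the process of Lemma 2 below, which agrees with SGD with probability $1-o(1)$.

**Proposition 1.** *Let $\delta=\eta m\ell$. Uniformly in $t$ and in $|S|\le m$,*
$$\mathbb E\big[Z_S(t)\,e^{\ell\Gamma(t)}\big]\le e^{\ell F_t(S)+o(m\ell)}.$$

To prove this, we weight each minor by the exponential of its best future value. The weighted sum is almost a supermartingale.

**Proposition 2.** *Suppose $m$ is constant or tends to infinity. There is $\delta\in[\eta m/\ell,\eta m\ell]$ such that, for deterministic $|S|\le m$ and any deterministic range of steps $[n_1,n_2)$ within one phase,*
$$\log Z_S(n_2)-\log Z_S(n_1)\ge\gamma\sum_{n_1\le n<n_2}\big(\lambda(S)-\bar\lambda_n\big)-o_{\mathbb P}(m\ell).$$

This is the main step. The sum $Z_S$ may be dominated by sets far from $S$ that earn less than $S$. We show that the noise then compensates for the loss. Switching between sets needs no further estimate, because

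$$Z_{S'}\ge\delta^{|S'\setminus S|}Z_S.\tag{5.2}$$

Alternating Proposition 2 and (5.2) along an optimal plan gives a lower bound that matches Proposition 1.

## 6 Conclusion

For a quadratic teacher with changing coefficients, the limit of online SGD is an offline caching problem. The width sets the capacity, and the step size sets the price of replacing a feature.

**Beyond shared features.** Our proofs use a common eigenbasis, positive label noise, a constant step size and a fixed number of phases. They give convergence in probability without explicit rates. Teachers that do not commute may behave differently, since Oja's algorithm can have linear regret on noncommuting inputs [Reg26]. We leave their limit open.

## A Preliminaries for Proofs

**Conventions.** By passing to subsequences, we may assume that $m$ is constant or tends to infinity. Constants $C$ do not depend on $d$.

In one-step calculations, expectations and the norms $\|\cdot\|_p$ in $L^p$ are conditional on the past, and a prime marks the next iterate. We use Hölder's inequality and Gaussian hypercontractivity freely: $\|f\|_p\le C_p\|f\|_2$ for polynomials $f(x)$ of bounded degree. We write $J\sim I$ for $m$-sets that differ by one swap.

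Note that $h^2=\gamma\eta/16$, that $hm\le d^{-1/2}$ for large $d$, and that $\lambda(S)\le\sqrt B\,m$ whenever $|S|\le m$. The total number of steps is $O(\ell/\gamma)$, which is polynomial in $d$.

Let $R_0=\{j:\max_k\lambda_j^k>\ell^{-1/4}\}$. By (2.1),

$$|R_0|\le Cm\sqrt\ell,\qquad \lambda^k(I\setminus R_0)\le m\ell^{-1/4}\quad\text{whenever }|I|\le m.\tag{A.1}$$

**Lemma 1 (initialization).** *At time $0$, every deterministic $S$ with $|S|\le m$ satisfies $\mathbb E\det P_S\le e^{-\ell|S|}$ and $\log\det P_S\ge-\ell|S|-O_{\mathbb P}(m)$.*

*Proof.* By symmetry, $\mathbb E\pi$ is uniform on $m$-sets. A uniform $m$-set contains $S$ with probability at most $(m/d)^{|S|}$. This proves the first claim.

With probability $1-o(1)$ we have $\frac12\mathrm{Id}\preceq W_0^\top W_0\preceq2\,\mathrm{Id}$, and then $P_S\succeq\frac12(W_0)_S(W_0)_S^\top$. By Gram–Schmidt, the determinant of $d\,(W_0)_S(W_0)_S^\top$ is distributed as $\prod_{0\le i<|S|}\chi^2_{m-i}$. Now use $\sup_k\mathbb E|\log(\chi_k^2/k)|<\infty$ and $\prod_{0\le i<|S|}(1-i/m)\ge m!/m^m\ge e^{-m}$. ∎

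**Lemma 2 (form of a step).** *For either algorithm there is an adapted process that agrees with it up to time $t_K$ with probability $1-o(1)$ and has the following property. Each step replaces the span of $U$ by the span of $U+c\,x_\perp u^\top$, where*
$$u=U^\top x,\qquad x_\perp=(\mathrm{Id}-P)x,\qquad \|c-he\|_p\le C_ph^2m.$$
*Here $e=m^{-1/2}\langle\Lambda-G,xx^\top-\mathrm{Id}\rangle+\epsilon$, and $G=WW^\top$ satisfies $G=PGP$ and $\|G\|_F\le C\sqrt m$.*

For Stiefel SGD this holds with $c=he$ and $G=P$. Plain SGD is treated in Appendix C. Until then, we work with this process.

Since the update has rank one, the minors of $U+cx_\perp u^\top$ are $p_I+c\zeta_I$, where $\zeta_I=u^\top\operatorname{adj}(U_I)(x_\perp)_I$. Normalizing gives

$$(p_I')^2=\frac{(p_I+c\zeta_I)^2}{1+\chi},\qquad \chi=c^2|u|^2|x_\perp|^2,\qquad\|\chi\|_p\le C_ph^2dm.\tag{A.2}$$

**Lemma 3 (moments of a step).** *There are constants $0<c_0\le C_0$ and numbers $s_I\in[c_0,C_0]$, determined by the past, such that*

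$$\mathbb E\zeta_I^2=\sum_{J\sim I}p_J^2,\qquad \mathbb E[c^2\zeta_I^2]=\gamma\eta\,s_I\,\mathbb E\zeta_I^2,$$
$$2\,\mathbb E[c\zeta_I]=\gamma\big(\lambda(I)-\bar\lambda\big)p_I+O\big(h^2m\|\zeta_I\|_2\big).$$

*Proof.* The vectors $u$ and $x_\perp$ are independent, and $(x_\perp)_I$ has covariance $\mathrm{Id}-U_IU_I^\top$. If $p_I\ne0$, this gives $\mathbb E\zeta_I^2=p_I^2(\|U_I^{-1}\|_F^2-m)$.

The matrix $UU_I^{-1}$ has the same Frobenius norm as $U_I^{-1}$. Its rows in $I$ form the identity. By Cramer's rule, its other entries are $\pm p_J/p_I$ for $J\sim I$. This proves the first identity, which extends to $p_I=0$ by continuity.

Independence of the label noise gives $\sigma\|\zeta_I\|_2\le\|e\zeta_I\|_2\le C\|\zeta_I\|_2$. Since $hm\to0$, the second identity follows from Lemma 2.

Finally, $\mathbb E[e\,xx^\top]=2m^{-1/2}(\Lambda-G)$, so $\mathbb E[e\,x_\perp u^\top]=2m^{-1/2}(\Lambda U-UU^\top\Lambda U)$. Take the rows in $I$, multiply by $\operatorname{adj}(U_I)$ and take the trace. This gives $\mathbb E[e\zeta_I]=2m^{-1/2}(\lambda(I)-\bar\lambda)p_I$. The last claim follows because $4hm^{-1/2}=\gamma$. ∎

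**Lemma 4 (near monotonicity).** *Within each phase, $\max_{n\le n'}(\bar\lambda_n-\bar\lambda_{n'})=o_{\mathbb P}(m)$.*

*Proof.* A step replaces the direction $Uu$ by $Uu+c|u|^2x_\perp$ and keeps its orthogonal complement in the span. Hence
$$(1+\chi)(\bar\lambda'-\bar\lambda)=2c\,x_\perp^\top\Lambda Uu+c^2\big(|u|^2x_\perp^\top\Lambda x_\perp-|x_\perp|^2u^\top U^\top\Lambda Uu\big).$$
We have $\|\Lambda\|_F\le C\sqrt m$, $\operatorname{tr}\Lambda\le Cd$ and $\bar\lambda\le Cm$. So $\bar\lambda'-\bar\lambda$ equals $2he\,x_\perp^\top\Lambda Uu$ up to a remainder of $L^1$ norm at most $Ch^2dm$. The remainders sum to $O_{\mathbb P}(m\eta d\ell)=o_{\mathbb P}(m)$ in absolute value.

The leading term has mean $\gamma\|(\mathrm{Id}-P)\Lambda P\|_F^2\ge0$ and variance at most $Ch^2m$. These variances sum to $o(1)$, and Doob's inequality finishes the proof. ∎

## B Proofs for Main Results

### B.1 Proof of Theorem 1

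Let $\dot Y=-\frac\ell2YW^\top W$ with $Y(0)=\mathrm{Id}$. Then $Y$ is invertible and $W(t)=e^{\ell\operatorname{diag}(\phi_t)/2}W_0Y(t)$. This proves the first claim. It also shows that
$$\pi_t(I)=\frac{e^{\ell\phi_t(I)}\pi_0(I)}{\mathcal Z_t},$$
where $\mathcal Z_t$ is the normalizing constant. Differentiating gives $\log\mathcal Z_t=\ell\int_0^t\bar\lambda$.

For every $S$ we have $\mathcal Z_t\ge e^{\ell\phi_t(S)}\det P_S(0)$, so Lemma 1 gives the lower bound. By Lemma 1, (A.1) and Markov's inequality, with probability $1-o(1)$,
$$\pi_0(I\cap R_0=J)\le e^{-\ell|J|+o(m\ell)}\quad\text{for all }J\subseteq R_0.$$
Summing over $J$ gives the upper bound.

The same estimates show that, with $\pi_t$-probability $1-o_{\mathbb P}(1)$, the constant plan $I\cap R_0$ is within $o(m)$ of optimal. Regularity and (A.1) then give $\mathbb E_{\pi_t}\lambda(I\triangle S^*)=o_{\mathbb P}(m)$, which is (3.1). ∎

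### B.2 Proof of Proposition 1

Let $R=R_0\cup S$ and $n_*=n(t)$, and write $\lambda_{(i)}$ for the coefficients used at step $i$. For $J\subseteq R$ with $|J|\le m$, define

$$\Psi_n(J)=\max\Big\{\gamma\sum_{i=n}^{n_*-1}\lambda_{(i)}(J_i)-\log\frac1\delta\,\sum_{i=n}^{n_*}|J_i\setminus J_{i-1}|\Big\}.$$

The maximum is over subsets $J_i\subseteq R$ of size at most $m$, with $J_{n-1}=J$ and $J_{n_*}=S$. Directly from the definition,

$$\Psi_n(J)\ge\gamma\lambda_{(n)}(J)+\Psi_{n+1}(J),\qquad\Psi_n(J')\le\Psi_n(J)+|J'\setminus J|\log\frac1\delta.\tag{B.1}$$

Put $w_n(I)=e^{\Psi_n(I\cap R)}$. Then $\sum_Iw_{n_*}(I)p_I^2=Z_S$, and (B.1) gives
$$\sum_{J\sim I}w_n(J)\le m\big(|R|/\delta+d\big)w_n(I).$$
By (A.2), Lemma 3 and the inequality $2m|p_I|\,\|\zeta_I\|_2\le m^2p_I^2+\|\zeta_I\|_2^2$,
$$\mathbb E(p_I')^2\le\big(1+\gamma(\lambda(I)-\bar\lambda)+Ch^2m^2\big)p_I^2+Ch^2\sum_{J\sim I}p_J^2.$$
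For $\delta=\eta m\ell$ we have $h^2(m^2+m|R|/\delta+md)=o(\gamma m)$. Using $1+z\le e^z$, (A.1) and (B.1), we obtain
$$\mathbb E\sum_Iw_{n+1}(I)(p_I')^2\le e^{-\gamma\bar\lambda_n+o(\gamma m)}\sum_Iw_n(I)p_I^2,$$
with a deterministic error term. Iterating and applying Lemma 1 gives
$$\mathbb E\big[Z_S(t)e^{\ell\Gamma(t)}\big]\le e^{o(m\ell)}\,2^{|R|}\max_Je^{\Psi_0(J)-\ell|J|}.$$

It remains to identify the maximum. In each phase, replace every $J_i$ by the set of largest reward visited in that phase. The reward does not decrease. By the triangle inequality for $|J'\setminus J|$, the cost does not increase. We obtain a plan $S_1,\dots,S_k$.

Since $\log(1/\delta)\ge\ell$ for large $d$, its initial cost $\ell|J|+|S_1\setminus J|\log(1/\delta)$ is at least $\ell|S_1|$. There are at most $Km$ later loads, each costing $(\kappa+o(1))\ell$. Hence $\Psi_0(J)-\ell|J|\le\ell F_t(S)+o(m\ell)$. Finally, $|R|=o(m\ell)$. ∎

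### B.3 Proof of Proposition 2

Take $\delta=\eta m/L$, where
$$L=\min(m,\ell)^{1/2}\ \text{ if }m\to\infty,\qquad L=\ell^{-1/2}\ \text{ if }m\text{ is constant}.$$
In both cases $L=o(m)$, $\eta d=o(L)$ and $\eta dL\to0$.

**Step 1: expansion of $\log Z_S$.** Write $Z=Z_S$ and $w(I)=\delta^{|S\setminus I|}$. Let $\langle\cdot\rangle$ denote the average under $\nu(I)=w(I)p_I^2/Z$. By (A.2),

$$\frac{Z'}Z=\frac{1+X}{1+\chi},\qquad X=2ca+c^2b,\qquad a=\frac1Z\sum_Iw(I)p_I\zeta_I,\qquad b=\frac1Z\sum_Iw(I)\zeta_I^2.$$

Let $\mathcal N(I)$ consist of the sets obtained by swapping an element of $I\setminus S$ for an element of $S\setminus I$. Since $|I|\ge|S|$, we have $|S\setminus I|^2\le|\mathcal N(I)|\le m^2$. The ratio $w(J)/w(I)$ equals $1/\delta$ on $\mathcal N(I)$ and is at most $1$ for the other $J\sim I$. Lemma 3 therefore gives

$$h^2\|b\|_p\le Ch^2(m^2/\delta+md)\le C\gamma mL,\qquad \mathbb E[c^2b]\ge\frac{c_0\gamma L}m\big\langle|S\setminus I|\big\rangle^2.\tag{B.2}$$

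Let $D$ be diagonal, with entries $1/\delta$ on $S$ and $1$ elsewhere. By Cauchy–Binet, $Z=\delta^{|S|}\det(U^\top DU)$. Differentiating in $c$ gives $a=x_\perp^\top DU(U^\top DU)^{-1}u$. Hence
$$\mathbb Ea^2\le\delta^{-1}\operatorname{tr}\big[(U^\top DU)^{-1}\big]\le m/\delta.$$
Together with (B.2) and $\gamma m^2L\to0$, this yields

$$\|X\|_p\le C_p\sqrt{\gamma L}\le C_pd^{-1/2}.\tag{B.3}$$

Take $p$ large. With probability $1-o(1)$, we then have $|X|\le1/2$ at every step, and so
$$\log Z'-\log Z\ge\xi:=X-X^2-\chi.$$
By Lemma 3 and Cauchy–Schwarz,
$$2\,\mathbb E[ca]=\gamma\big(\langle\lambda(I)\rangle-\bar\lambda\big)+O\big(h^2m\sqrt{\mathbb Eb}\big).$$
This error term, $\mathbb EX^2$ and $\mathbb E\chi$ are all $o(\gamma m)$. Therefore

$$\mathbb E\xi\ge\gamma\Big(\langle\lambda(I)\rangle-\bar\lambda+\frac{c_0L}m\big\langle|S\setminus I|\big\rangle^2-o(m)\Big).\tag{B.4}$$

Also $\mathbb E\xi^2\le C\gamma L$, so the martingale part of $\sum_n\xi_n$ is $O_{\mathbb P}(\sqrt{\ell L})=o_{\mathbb P}(m\ell)$. It remains to replace $\langle\lambda(I)\rangle$ by $\lambda(S)$ in (B.4).

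**Step 2: growing width.** Put $y=\langle|S\setminus I|\rangle$. The coefficients are nonnegative, so Cauchy–Schwarz gives
$$\lambda(S)-\langle\lambda(I)\rangle\le\sum_{j\in S}\lambda_j\,\nu(j\notin I)\le\sqrt{Bmy}.$$
Since $\sup_{y\ge0}(\sqrt{Bmy}-c_0Ly^2/m)\le CmL^{-1/3}=o(m)$, we get $\mathbb E\xi\ge\gamma(\lambda(S)-\bar\lambda-o(m))$. This proves the proposition when $m\to\infty$.

**Step 3: fixed width.** Fix $\varepsilon>0$. Choose $\vartheta\ge2/\varepsilon$ with $c_0e^{\vartheta\varepsilon/m}\ge1+C_0m^2$. Constants may now depend on $m$ and $\varepsilon$. Set
$$z(I)=\min\{1,e^{\vartheta(\lambda(I)-\lambda(S))}\},\qquad Y=\langle z\rangle,\qquad v=\operatorname{Var}_\nu z,\qquad\varrho=\gamma L.$$

The increment $\Delta Y=Y'-Y$ satisfies
$$(1+X)\Delta Y=\hat X:=\frac1Z\sum_I(z(I)-Y)\,w(I)\,(2cp_I\zeta_I+c^2\zeta_I^2).$$
By Cauchy–Schwarz, $|\hat X|\le2|c|\sqrt{vb}+c^2b$. Also $\Delta Y=\hat X(1-X+X^2)-X^3\Delta Y$ and $|\Delta Y|\le1$. So (B.2) and (B.3) imply

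$$\|\Delta Y\|_p\le C(\sqrt{v\varrho}+\varrho),\qquad\|\Delta Y-\hat X\|_p\le C(\varrho\sqrt v+\varrho^{3/2}).\tag{B.5}$$

By Lemma 3,
$$\mathbb E\hat X=\gamma\operatorname{Cov}_\nu\big(z(I),\lambda(I)\big)+\gamma\eta\Big\langle\sum_{J\sim I}s_J\frac{w(J)}{w(I)}\big(z(J)-Y\big)\Big\rangle+O(h\sqrt\varrho).$$
The function $z$ is nondecreasing and $\vartheta$-Lipschitz in $\lambda(I)$, so the covariance is at least $v/\vartheta$. Neighbors outside $\mathcal N(I)$ contribute $O(\gamma\eta d)=o(\varrho)$, and $h\sqrt\varrho=o(\varrho)$. Writing $H(I)=\sum_{J\in\mathcal N(I)}s_J(z(J)-z(I))$, we obtain

$$\mathbb E\Delta Y\ge\frac{\gamma v}\vartheta+\frac\varrho m\langle H\rangle-C\varrho\sqrt v-o(\varrho).\tag{B.6}$$

As $H$ is bounded, $\mathbb E\Delta Y\ge\gamma v/\vartheta-C\varrho$. Summing over the steps and using $0\le Y\le1$ gives

$$\gamma\sum_n\mathbb Ev_n\le C(1+\ell L)=o(\ell).\tag{B.7}$$

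Next we show that $Y$ is rarely small. Let $z_0=e^{-\vartheta\varepsilon}$, and suppose $z(I)\le z_0$, which means $\lambda(I)\le\lambda(S)-\varepsilon$. Match $S\setminus I$ injectively into $I\setminus S$. The gains of the corresponding swaps sum to at least $\varepsilon$. So some $J\in\mathcal N(I)$ has $\lambda(J)\ge\lambda(I)+\varepsilon/m$, and
$$H(I)\ge z(I)\big(c_0e^{\vartheta\varepsilon/m}-C_0m^2\big)\ge z(I)\ge e^{-\vartheta\sqrt Bm}=:c_1.$$
On $\{Y\le z_0/2\}$, Chebyshev's inequality now gives $\langle H\rangle\ge c_1-Cv$. In (B.6) we use $C\varrho\sqrt v\le\gamma v/(2\vartheta)+C'\varrho L$ and $L\to0$. It follows that, for some $c_2>0$,
$$\mathbb E\Delta Y\ge c_2(\gamma v+\varrho)\quad\text{on }\{Y\le z_0/2\}.$$

Let $g=(z_0/2-Y)_+$. Taylor's formula and (B.5) give
$$\mathbb E\big[(g')^3-g^3\big]\le-3c_2g^2(\gamma v+\varrho)+Cgv\varrho+C\varrho^{3/2}\le-3c_2\varrho g^2+o(\varrho),$$
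where we used $Cgv\varrho\le3c_2\gamma vg^2+C'\varrho L$. Summing again,

$$\gamma\sum_n\mathbb Eg_n^2\le C/L+o(\ell)=o(\ell).\tag{B.8}$$

If $z(I)\le z_0/4$, then $g+|Y-z(I)|\ge z_0/4$. So $\nu(z\le z_0/4)\le C(g^2+v)$. On the complementary event, $\lambda(S)-\lambda(I)\le\varepsilon+\vartheta^{-1}\log4\le2\varepsilon$. Hence
$$\lambda(S)-\langle\lambda(I)\rangle\le2\varepsilon+C(g^2+v).$$
Insert this in (B.4), apply (B.7) and (B.8), and let $\varepsilon\to0$ after $d\to\infty$. ∎

### B.4 Proof of Theorem 2

**Items 1 and 2.** Changing $\delta$ by a factor $\ell^{O(1)}$ changes $\log Z_S$ by $O(m\log\ell)$. By (5.1), both of our choices of $\delta$ therefore give
$$\log Z_S=\log\det(\eta m\,\mathrm{Id}+P_S)+o(m\ell).$$

Take a plan that attains $F_t(S)$. Start from $Z_{S_1}(0)\ge\det P_{S_1}(0)$ and Lemma 1. Apply Proposition 2 to $S_i$ in phase $i$. Apply (5.2) between phases, and once more at time $t$ to pass to $S$. Since $\log(1/\delta)=(\kappa+o(1))\ell$, this gives
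$$\log Z_S(t)+\ell\Gamma(t)\ge\ell F_t(S)-o_{\mathbb P}(m\ell).$$
Proposition 1 and Markov's inequality give the reverse bound. For $S=\emptyset$ we have $Z_S=1$ and $F_t(S)=V(t)$, which proves item 1. Subtracting proves item 2.

The argument applies to any deterministic sequence of times, so the errors are uniform over deterministic $t$.

**Item 3: alignment.** Write $\lambda=\lambda^k$. Apply Proposition 1 and Markov's inequality to all $S\subseteq R_0$ with $|S|\le m$. There are $e^{o(m\ell)}$ such sets. By item 1, with probability $1-o(1)$ they all satisfy
$$\pi_t(I\cap R_0=S)\le Z_S(t)\le e^{\ell(F_t(S)-V(t))+o(m\ell)}.$$
On this event, $F_t(I\cap R_0)\ge V(t)-o(m)$ with $\pi_t$-probability $1-o(1)$. For each such $I$, some plan has value at least $V(t)-o(m)$ and $|(I\cap R_0)\setminus S_k|=o(m)$. Regularity, (A.1) and the bound $\lambda(J)\le\sqrt{Bm|J|}$ now imply

$$\mathbb E_{\pi_t}\lambda(I\setminus S^*)=o_{\mathbb P}(m).\tag{B.9}$$

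For the other direction, let $\tilde S$ be the last set of an optimal plan at a time $t-s$ in the same phase. By Lemma 4 and item 1,
$$s\bar\lambda(t)\ge V(t)-V(t-s)-o_{\mathbb P}(m)\ge s\lambda(\tilde S)-o_{\mathbb P}(m).$$
Let $s=s_d\to0$ so slowly that the error is $o_{\mathbb P}(sm)$. Plan values are $Cm$-Lipschitz in time, so this plan is within $o(m)$ of optimal at time $t$. Regularity gives $\bar\lambda(t)\ge\lambda(S^*)-o_{\mathbb P}(m)$. Together with (B.9), this yields $\mathbb E_{\pi_t}\lambda(S^*\setminus I)=o_{\mathbb P}(m)$, and (3.1) follows.

The same proof works, with the same $S^*$, along any deterministic sequence of times tending to $t$.

**Item 3: risk.** By Hölder's inequality and (2.1), (3.1) remains true with $\lambda_j^2$ in place of $\lambda_j$. Since $\sum_iP_{ij}^2=P_{jj}$,
$$\sum_j\lambda_j^2P_{jj}^2\le\|P\Lambda P\|_F^2=\sum_{i,j}\lambda_i\lambda_jP_{ij}^2\le\sum_j\lambda_j^2P_{jj}.$$
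Consequently,

$$\frac1m\big(\|\Lambda\|_F^2-\|P\Lambda P\|_F^2\big)=\frac1m\sum_{j\notin S^*}\lambda_j^2+o_{\mathbb P}(1).\tag{B.10}$$

The left side is the risk of Stiefel SGD. Appendix C.3 deduces the result for plain SGD. ∎

### B.5 Proof of Corollary 1

We use two classical facts.

- For each $k$, MIN makes the fewest loads among all schedules that start from an empty cache and serve the first $k$ requests [Bel66, MGST70].
- A feasible minimum-cost flow problem on an acyclic network, with integer supplies and integer arc bounds, has an integer optimum [Sch03].

**The cost of whole tasks.** Let $O_k$ be the least cost of serving $k$ requests with $M$ task slots, when initial loads cost $1$ and later loads cost $\kappa$. Set $O_0=0$. Let $f_k$ be the number of faults of MIN among these requests, and let $N_k$ be the number of distinct tasks among them.

The cost of a schedule is $\kappa$ times its number of loads, minus $\kappa-1$ times its number of initial loads. At most $\min(M,N_k)$ initial loads are useful. Moreover, the first $\min(M,N_k)$ loads of MIN can all be moved to the start. Hence
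$$O_k=\kappa f_k-(\kappa-1)\min(M,N_k),\qquad O_k-O_{k-1}=\Delta_k.$$

**From tasks to features.** Let $t=t_{k-1}+s$ and $J\subseteq E_{\rho_k}$. We claim that

$$\max\{\operatorname{val}_t:S_k\cap E_{\rho_k}=J\}=\text{const}+\sum_{j\in J}(s\lambda^k_j-\Delta_k),\tag{B.11}$$

where the constant does not depend on $J$.

Suppose $i<k$ and $S_i$ misses a feature of $E_{\rho_i}$. Insert it, evicting a feature outside $E_{\rho_i}$ if necessary. This earns more than $2\kappa$ and costs at most $2\kappa$. We may therefore assume that $E_{\rho_i}\subseteq S_i$ for all $i<k$. It then suffices to show that the least loading cost is $rO_{k-1}+\Delta_k|J|$.

For the upper bound, split the features into $r$ rows, each containing one feature of every task. In the rows that meet $J$, use an optimal schedule for $k$ requests. In the other rows, use an optimal schedule for $k-1$ requests and then empty the cache.

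For the lower bound, put $z_{i,a}=|S_i\cap E_a|/r$. The loading cost is at least $r\,\mathcal C(z)$, where
$$\mathcal C(z)=\sum_az_{1,a}+\kappa\sum_{i\ge2}\sum_a(z_{i,a}-z_{i-1,a})_+.$$
Consider minimizing $\mathcal C(z)-\Delta_kz_{k,\rho_k}$ subject to $0\le z\le1$, $\sum_az_{i,a}\le M$, and $z_{i,\rho_i}=1$ for $i<k$. This is a flow problem on the following network.

- There is a free path $o_0\to\dots\to o_k$, and $M$ units travel from $o_0$ to $o_k$.
- An arc $(i,a)$ carries $z_{i,a}$. Its cost is $-\Delta_k$ if $(i,a)=(k,\rho_k)$, and $0$ otherwise.
- The tail of $(i,a)$ can be reached from $o_{i-1}$ at the loading cost.
- The head of $(i,a)$ connects for free to $o_i$ and to the tail of $(i+1,a)$.

At integer points the objective is at least $\min(O_{k-1},O_k-\Delta_k)=O_{k-1}$. By integrality, this holds at every feasible point. This proves (B.11).

**Regularity.** Let $S^*=\{j\in E_{\rho_k}:s\lambda^k_j>\Delta_k\}$. By (B.11), a nearly optimal plan has $\sum_{j\in J\triangle S^*}|s\lambda^k_j-\Delta_k|=o(m)$.

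If $r$ is fixed or $\alpha=0$, the summands are bounded below for all but finitely many $s$. Otherwise, for small $\varepsilon$, only $O(\varepsilon r+1)$ of them are less than $\varepsilon$. In both cases $|J\triangle S^*|=o(m)$, so $\lambda^k(J\triangle S^*)=o(m)$ by Cauchy–Schwarz. Item 3 of Theorem 2 applies. ∎

### B.6 Proof of Corollary 2

Let $J$ be the set of second-task features in $S_2$. Put $n=|J|$ and $n_0=|J\cap S_1|$. Given $J$ and $n_0$, the best value is
$$s\lambda^2(J)+\sum_{i\le m-n_0}(T\mu_i-1)_+-n_0-\kappa(n-n_0),$$
where $\lambda^2$ is the coefficient vector of phase 2.

The marginal cost of loading the $i$th new feature at the start is thus $\max(1,T\mu_{m+1-i})$, which is nondecreasing in $i$. The cost of loading it later is $\kappa$. Optimizing over $n_0$ leaves
$$\text{const}+s\lambda^2(J)-\sum_{i\le n}s_i\mu_i.$$
For constant plans we have $n_0=n$, which gives the same formula with $\kappa=\infty$.

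The optimum is $J=[n^*]$, where $n^*=\#\{i\le m:s_i<s\}$. Any other $J$ falls short by
$$s\Big(\sum_{i\le n}\mu_i-\lambda^2(J)\Big)+\sum_{i\in[n]\triangle[n^*]}|s\mu_i-s_i\mu_i|.$$
The sequence $s_i\mu_i$ is nondecreasing, and $\mu_i-\mu_{i+1}\ge1/(Cm)$ for $i<\min(2m,r)$. A shortfall of $o(m)$ therefore forces $|J\triangle[n^*]|=o(m)$, once we exclude the finitely many values $s=s_i$ when $m$ is fixed. Regularity follows by Cauchy–Schwarz. ∎

## C Deferred Proofs for Plain SGD

Write $G=WW^\top$, $Q=W^\top W$, $U=WQ^{-1/2}$, $\Lambda_U=U^\top\Lambda U$ and $\Xi=xx^\top-\mathrm{Id}$. We work on the initial event $\frac12\mathrm{Id}\preceq Q_0\preceq2\,\mathrm{Id}$, which has probability $1-o(1)$. Let $\tau$ be the first step at which $\|G\|_F>(3+2K\sqrt B)\sqrt m$.

### C.1 Energy dissipation

Let $\mathcal E=\|\Lambda-G\|_F^2$ and $\mathcal D=\|(\Lambda-G)W\|_F^2$. Since $G'-G=he(\Xi G+G\Xi)+h^2e^2\Xi G\Xi$, within a phase we have
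$$\mathcal E'-\mathcal E=-4he\operatorname{tr}\big((\Lambda-G)G\Xi\big)-2h^2e^2\langle\Lambda-G,\Xi G\Xi\rangle+\|G'-G\|_F^2.$$

Before $\tau$, we have $\|e\|_p\le C_p$ and $\operatorname{tr}G\le Cm$, and the nuclear norm of $\Lambda-G$ is at most $Cd$. Expand
$$\Xi G\Xi=(x^\top Gx)xx^\top-xx^\top G-Gxx^\top+G.$$
Both $\langle\Lambda-G,\Xi G\Xi\rangle$ and $\|\Xi G\Xi\|_F$ then have $L^p$ norm $O(dm)$. Similarly, $\|\Xi G\|_F$ has $L^p$ norm $O(\sqrt{dm})$. Since $h^2dm\le1$, the last two terms of $\mathcal E'-\mathcal E$ have $L^1$ norm $O(h^2dm)$. Their absolute values sum to $o_{\mathbb P}(m)$.

The first term has mean $-2\gamma\mathcal D$ and variance $O(h^2m^2)$. These variances sum to $O(\eta\ell m^2)=o(m^2)$. By Doob's inequality, uniformly over $n\le n'\le\tau$ in one phase,

$$\mathcal E_{n'}+2\gamma\sum_{n\le i<n'}\mathcal D_i\le\mathcal E_n+o_{\mathbb P}(m).\tag{C.1}$$

Thus $\|G\|_F$ grows by at most $(2\sqrt B+o_{\mathbb P}(1))\sqrt m$ in each phase. It follows that $\tau>n(t_K)$ with probability $1-o(1)$, and that $\gamma\sum_n\mathcal D_n=O_{\mathbb P}(m)$.

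### C.2 Proof of Lemma 2

Before $\tau$, replace $e$ in the update by $\bar e=e\,\mathbf 1\{h|e|(1+|u|^2)\le1/4\}$. From $\tau$ on, orthonormalize $W$ and use Stiefel updates.

Before $\tau$ we have $\|he(1+|u|^2)\|_p\le C_pd^{-1/2}$ for every $p$. So with probability $1-o(1)$ no truncation occurs, and the process equals plain SGD up to time $t_K$. Next,
$$(\mathrm{Id}+h\bar e\,\Xi)U=U\big((1-h\bar e)\mathrm{Id}+h\bar e\,uu^\top\big)+h\bar e\,x_\perp u^\top.$$
Multiply on the right by the inverse of $(1-h\bar e)\mathrm{Id}+h\bar e\,uu^\top$. The result is $U+cx_\perp u^\top$, with
$$c=\frac{h\bar e}{1+h\bar e(|u|^2-1)}.$$
Both $|c-he|$ and $h|\bar e-e|$ are at most $4h^2e^2(1+|u|^2)$, whose $L^p$ norm is $O(h^2m)$. ∎

### C.3 The risk of plain SGD

The energy decomposes as

$$\mathcal E=\big(\|\Lambda\|_F^2-\|P\Lambda P\|_F^2\big)+\|\Lambda_U-Q\|_F^2.\tag{C.2}$$

We show that the last term is small on average over time. The point is to rule out directions of $W$ that shrink too far to recover.

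Let $\Upsilon=2h\bar e(uu^\top-\mathrm{Id})$, whose operator norm is at most $1/2$. Before $\tau$,
$$Q'\succeq Q^{1/2}(\mathrm{Id}+\Upsilon)Q^{1/2},\qquad(\mathrm{Id}+\Upsilon)^{-1}\preceq\mathrm{Id}-\Upsilon+2\Upsilon^2.$$
Testing against a unit vector shows that, in operator norm, $\mathbb E\Upsilon=\gamma(\Lambda_U-Q)+O(h^2m)$ and $\mathbb E\Upsilon^2=O(h^2m)$. Hence
$$\mathbb E\operatorname{tr}\big[(Q')^{-1}\big]\le(1+Ch^2m)\operatorname{tr}(Q^{-1})+\gamma m-\gamma\operatorname{tr}(\Lambda_UQ^{-1}).$$
Since $h^2m\ell/\gamma\to0$, iterating up to $\tau\wedge n(t_K)$ gives

$$\gamma\sum_n\operatorname{tr}(\Lambda_UQ^{-1})=O_{\mathbb P}(m\ell).\tag{C.3}$$

For $\beta\ge0$ and $\omega,\varepsilon>0$, considering the cases $\omega\ge\varepsilon$ and $\omega<\varepsilon$ gives
$$(\beta-\omega)^2\le\frac{\omega(\beta-\omega)^2}\varepsilon+\sqrt\varepsilon\,\frac\beta\omega+\varepsilon^2+\varepsilon^{(q-2)/2}\beta^q.$$
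Apply this to each eigenvalue $\beta_i$ of $\Lambda_U$ and each eigenvalue $\omega_j$ of $Q$. Sum with weights equal to the squared inner products of the corresponding eigenvectors. We have $\|(\Lambda_U-Q)Q^{1/2}\|_F^2\le\mathcal D$, and interlacing gives $\sum_i\beta_i^q\le Bm$. Therefore
$$\|\Lambda_U-Q\|_F^2\le\mathcal D/\varepsilon+\sqrt\varepsilon\operatorname{tr}(\Lambda_UQ^{-1})+\big(\varepsilon^2+B\varepsilon^{(q-2)/2}\big)m.$$
Take $\varepsilon=\ell^{-1/2}$. By (C.1) and (C.3),

$$\int_0^{t_K}\|\Lambda_U-Q\|_F^2\,dt=o_{\mathbb P}(m).\tag{C.4}$$

Now let $t$ be regular. The lower bound on $\mathcal R(t)=\mathcal E/m$ follows from (C.2) and (B.10).

For the upper bound, let $s_d\to0$ so slowly that the integral in (C.4) is $o_{\mathbb P}(s_dm)$. By (C.1), $\mathcal R(t)$ is at most its average over $[t-s_d,t]$, plus $o_{\mathbb P}(1)$. The second term of (C.2) contributes $o_{\mathbb P}(1)$ to this average.

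The left side of (B.10) is bounded, and (B.10) holds along every deterministic sequence of times tending to $t$. Its error therefore tends to zero in $L^1$, uniformly over the window. Hence the first term of (C.2) contributes $m^{-1}\sum_{j\notin S^*}\lambda_j(t)^2+o_{\mathbb P}(1)$. This completes the proof of Theorem 2. ∎
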